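# Exact Error Exponents for Online, Memory Limited Community Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stochastic block model with two clusters and edge probabilities $p>q$, whose adjacency matrix is streamed column by column. The sublinear-memory algorithm of Yun, Lelarge and Proutiere for this stream remembers the labels of a sample of nodes. We ask whether this is the right thing to remember, and we determine how much accuracy one bit of memory buys. Suppose that nodes are classified on arrival and that $p/q\le 4+\sqrt{15}$. After a short warm-up, the best error rate achievable with $M$ bits is $2^{-(1+o(1))M(p-q)^2/(2(p+q))}$, and errors disappear at the sharp threshold $M=2(p+q)(p-q)^{-2}\log_2 n$. In this range, every algorithm that keeps a constant-quality guess of $\Theta(M)$ labels is strictly suboptimal. Above $4+\sqrt{15}$ this is no longer true, and the exponent is given by a one-dimensional maximization. We also find the exact exponent when a vanishing fraction of the decisions may be *postponed*. For $p/q\le 3+2\sqrt2$, this freedom is worth exactly a factor four in memory.

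## 1 Introduction

The accuracy with which communities can be extracted from a network is well understood when the whole network is available. In the Stochastic Block Model (SBM), the optimal error rate decays exponentially in the average degree, with a known exponent [18], and exact recovery has a sharp threshold [1, 2]. These constants come from one testing problem: classify a node when the labels of all the others are known.

An algorithm with sublinear memory cannot know all the other labels. Yun, Lelarge and Proutiere [16] introduced a model for this situation, in which the columns of the adjacency matrix arrive in random order. For average degree of order $f(n)$, their online algorithm misclassifies $o(n)$ nodes using $\omega(n\log n/\min\{f(n),n^{1/3}\})$ bits. It keeps the labels of a first block of nodes and compares later blocks with it. The optimal memory requirement was left open.

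We ask what such an algorithm should remember. A list of labels turns out never to be the best choice. It is better to store, in compressed form, the name of one set of nodes that leans towards one cluster, and to classify each arriving node by counting its neighbors in this set. We call the set a *panel*. We compute the error exponent of the best panel and prove that no algorithm with the same memory has a larger one. This gives a sharp threshold, of order $n\log n/f(n)$ bits, for making no error after a warm-up of $o(n)$ columns. The best panel undergoes a phase transition. If $p/q\le4+\sqrt{15}$, it has many more members than there are bits of memory, and its bias vanishes. Otherwise its bias is a positive constant.

The algorithm of [16] also waits for the end of a block before answering, which raises the question of what waiting is worth. We determine the exact exponent for algorithms that postpone a vanishing fraction of their decisions. For $p/q\le3+2\sqrt2$, it is four times the previous one.

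Our algorithms combine known devices. The warm-up uses the indirect edges of [16], with rows and columns exchanged. Encoding the position of the best sample or block is the method of Hadar and Shayevitz [8] and Hadar, Liu, Polyanskiy and Shayevitz [7, Remark 5] for two-party correlation estimation, where it gains a factor $2\ln2$ over sending raw bits. See [11] for the related testing problem. That withholding doubtful decisions improves error exponents is classical [5], and doubtful nodes are retested in the adaptive sampling scheme of [17].

The main work is in the lower bounds, which face two obstacles. First, the memory can encode arbitrary joint properties of the labels. We handle this with a version of the pinning lemma [9, 10] in which only non-neighbors of the arriving node are pinned. Second, the matrix is symmetric, so an arriving column is not a fresh sample: part of it has already been seen. Near the threshold, the memory is large enough to list every node on which the panel will fail. We have to show that the algorithm cannot anticipate these rare nodes.

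To our knowledge, no exact exponent was known for community detection with sublinear memory. The streaming algorithms of [12, 14, 15] keep a state for every node. The lower bounds of [6], for detecting planted structures, and of [3], for memorization by classifiers, concern orders of magnitude.

## 2 Models and Problem Formulation

The nodes $v\in V=\{1,\dots,n\}$ carry independent uniform labels $\sigma_v\in\{-1,1\}$. Given $\sigma$, pairs of distinct nodes are connected independently, with probability $p=af(n)/n$ if their labels agree and $q=bf(n)/n$ otherwise. The constants $a>b>0$ are fixed, and $p,q$ are known. The adjacency matrix $A$ thus satisfies
$$\mathbb P[A_{vw}=1\mid\sigma]=\rho(1+\theta\sigma_v\sigma_w),\qquad \rho=\frac{p+q}2,\quad\theta=\frac{a-b}{a+b}.$$

The nodes arrive in a uniformly random order $v_1,\dots,v_n$. An algorithm with $M$ bits has a state in $\{0,1\}^M$. At time $t$, its output and next state are arbitrary functions of $t$, its current state, the node $v_t$, the column $A_{v_t}$, and a random string that is not charged to the memory. We measure memory by
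$$x=\rho M\ln2,$$
and assume throughout that
$$\log^4n\ll f(n)\ll n/\log^4n,\qquad x\to\infty,\qquad x=O(\log n).\tag{1}$$
The last condition loses nothing, since errors disappear at $x=\Theta(\log n)$. Note that $\log^4n\ll M\ll n/\log^3n$.

The ends of the stream are special. At the start nothing has been learnt, and at the end there is nothing left to wait for. We fix any $\gamma\in(0,1/2)$ and *score* the nodes arriving at times $\gamma n<t\le(1-\gamma)n$. If $\hat\sigma_v$ is the label given to $v$, the number of errors is
$$\mathrm{Err}=\min_{s=\pm1}\#\{v\text{ scored}:\hat\sigma_v\ne s\sigma_v\}.$$
The results do not depend on $\gamma$, and our algorithms need to exclude only $o(n)$ arrivals. We write w.h.p. for "with probability tending to 1".

**Problem 1. Clustering with immediate decisions.** An *immediate* algorithm outputs $\hat\sigma_{v_t}$ at time $t$. We seek the smallest achievable $\mathrm{Err}$, and what an optimal algorithm stores.

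**Problem 2. Clustering with postponed decisions.** A *patient* algorithm may answer $*$ on arrival and output the label later, provided that the expected number of answers $*$ is $o(n)$. Labels, once output, are final. We again seek the smallest achievable $\mathrm{Err}$.

## 3 Clustering with Immediate Decisions

Let $d(\lambda,\mu)=\lambda\ln(\lambda/\mu)-\lambda+\mu$ be the Kullback–Leibler divergence between Poisson laws of means $\lambda$ and $\mu$. Define the even functions
$$F(r)=\frac{1+r}2\ln(1+r)+\frac{1-r}2\ln(1-r),\qquad L(u)=\frac{u}{\operatorname{artanh}u},$$
$$E_1(u)=d(L(u),1+u)=d(L(u),1-u),$$
with $L(0)=1$. Here $F(r)$ is the divergence of a sign of mean $r$ from a fair sign, and $E_1(u)$ is the Chernoff–Hellinger divergence [2] between $1+u$ and $1-u$. A panel with average label $r$ will cost $F(r)$ nats per member, and each member will add $\rho E_1(\theta r)$ to the error exponent. This leads to
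$$\kappa_1=\sup_{0<r<1}\frac{E_1(\theta r)}{F(r)}.$$

### 3.1 Necessary Conditions for Accurate Classification

**Theorem 1.** *For every $\varepsilon>0$, every immediate algorithm with $M$ bits has $\mathrm{Err}\ge\lfloor ne^{-(\kappa_1+\varepsilon)x}\rfloor$ w.h.p.*

The maximization defining $\kappa_1$ has two regimes.

**Proposition 2.** *If $a/b\le4+\sqrt{15}$, that is $\theta^2\le3/5$, then $\kappa_1=\theta^2$, and the supremum is approached only as $r\to0$. Otherwise $\kappa_1>\theta^2$, and the supremum is attained in $(0,1)$.*

In the first regime, the need for a vanishing bias is not particular to panels. Say that an algorithm *$\eta$-retains labels* if, just before each scored time $t$, its state (with $t$ and the random string) determines a vector $y\in\{-1,0,1\}^V$ such that $\eta M\le\|y\|_1\le M/\eta$ and
$$|\langle y,\sigma\rangle|\ge\eta\|y\|_1$$
with probability $1-o(1)$, uniformly in $t$.

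**Theorem 3.** *Let $a/b\le4+\sqrt{15}$ and $\eta>0$. There is $\kappa'<\kappa_1$, depending only on $\theta$ and $\eta$, such that Theorem 1 holds with $\kappa'$ in place of $\kappa_1$ for all immediate algorithms that $\eta$-retain labels.*

### 3.2 Algorithms

Fix a bias $r\in(0,1)$ and a small $\delta>0$. Choose a constant $\ell$, and put $k=\lfloor(1+\delta)\ell F(r)/\ln2\rfloor$, so that
$$\mathbb E\big[\text{maximum of }2^k\text{ independent averages of }\ell\text{ fair signs}\big]>r.\tag{2}$$
Every large $\ell$ works. Indeed, take $r'\in(r,1)$ with $F(r')<(1+\delta)F(r)$. By Cramér's theorem, one average exceeds $r'$ with probability $e^{-\ell F(r')+o(\ell)}$, which is much larger than $2^{-k}$.

**Building the panel.** We reserve a fixed set $V_0$ of $m=\lfloor1/(\rho\ln^2n)\rfloor$ *seeds*. We also reserve $2\lfloor(1-\delta)M/(2k)\rfloor$ fixed *cells*, each made of $2^k$ *groups* of $\ell$ nodes. These sets are disjoint and contain $O(M)=o(n)$ nodes in total. The warm-up reads only columns of unreserved nodes, called *training columns*, and has three steps.

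Step 1. Classify the seeds from the indirect edges between them.

Step 2. Use the seeds to estimate the labels in the cells, a small fraction of the cells at a time.

Step 3. In each cell, store the $k$-bit index of the group with the largest estimated label sum, and erase the estimates.

The panel $\Pi$ is the union of the selected groups. The details are in Algorithms 3 and 4 of Appendix A.

**Classifying nodes.** Write $e(v,S)=\sum_{w\in S}A_{vw}$.

> **Algorithm 1: Immediate classification**
>
> 1. Build $\Pi$ with Algorithms 3 and 4, answering $+1$ in the meantime.
> 2. For each later node $v$, answer $+1$ if $e(v,\Pi)\ge\rho|\Pi|L(\theta r)$, and $-1$ otherwise.

**Theorem 4.** *For every $\varepsilon>0$ there are $r,\delta$ such that Algorithm 1 uses at most $M$ bits and has $\mathrm{Err}\le ne^{-(\kappa_1-\varepsilon)x}$ w.h.p.*

The answer to Problem 1 is therefore the following.

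(a) The optimal error rate is $e^{-(\kappa_1+o(1))x}$. Put $M_1^\star=\log_2n/(\kappa_1\rho)$. With $(1+\varepsilon)M_1^\star$ bits one can achieve $\mathrm{Err}=0$ w.h.p., and with $(1-\varepsilon)M_1^\star$ bits every immediate algorithm errs w.h.p.

(b) If $a/b\le4+\sqrt{15}$, then
$$M_1^\star=\frac{2(p+q)}{(p-q)^2}\log_2n,$$
and algorithms that retain labels are strictly suboptimal. If $a/b>4+\sqrt{15}$, a panel of fixed bias is optimal, and such a panel does retain labels.

(c) A majority vote over $M$ fixed nodes with known labels has the usual oracle exponent [18], which in our units is $\kappa_0=(1-\sqrt{1-\theta^2})/\ln2$. By (9) below, $\kappa_1\ge E_1(\theta)/\ln2>\kappa_0$ for all $a>b>0$.

## 4 Clustering with Postponed Decisions

A patient algorithm can refuse to classify an ambiguous column. It then errs on arrival only when a column looks typical of the wrong cluster. The relevant quantities become
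$$E_2(u)=\frac{d(1+u,1-u)+d(1-u,1+u)}2=2u\operatorname{artanh}u,\qquad\kappa_2=\sup_{0<r<1}\frac{E_2(\theta r)}{F(r)}.$$

**Theorem 5.** *For every $\varepsilon>0$, every patient algorithm with $M$ bits has $\mathrm{Err}\ge\lfloor ne^{-(\kappa_2+\varepsilon)x}\rfloor$ w.h.p., even if errors on postponed nodes are not counted.*

**Proposition 6.** *If $a/b\le3+2\sqrt2$, that is $\theta^2\le1/2$, then $\kappa_2=4\theta^2$. Otherwise $\kappa_2>4\theta^2$.*

**Two panels.** In half of the cells we now select the group with the *smallest* estimated sum. The panel splits into two halves $\Pi_+$ and $\Pi_-$ of opposite biases. Let $X_w=e(w,\Pi_+)-e(w,\Pi_-)$, and let $X_w^{(v)}$ be the same statistic computed without the entry $A_{vw}$.

**Waiting time.** A postponed node waits for $T'=\lceil\zeta x/\rho\rceil=o(n)$ arrivals, where $\zeta$ is a large constant. Its neighbors among these arrivals vote on its label.

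**Required memory.** A waiting node occupies $O(\log n)$ bits, for its name, its arrival time and its vote counter. We will show that all waiting nodes together need only $o(M)$ bits.

> **Algorithm 2: Patient classification**
>
> 1. Build $\Pi_+$ and $\Pi_-$ with Algorithms 3 and 4, answering $+1$ in the meantime.
> 2. For each later node $w$:
>    - If $w$ is unreserved, add $A_{vw}\operatorname{sign}X_w^{(v)}$ to the counter of each waiting node $v$.
>    - If a node has waited for $T'$ arrivals, label it by the sign of its counter and remove it.
>    - If $|X_w|\ge(1-\delta)\theta r\rho|\Pi|$, answer $\operatorname{sign}X_w$. Otherwise answer $*$ and let $w$ wait.
> 3. At the end of the stream, label the waiting nodes arbitrarily.

**Theorem 7.** *Assume also that $x\gg\log\log n$. For every $\varepsilon>0$ there are $r,\delta,\zeta$ such that Algorithm 2 is patient, uses at most $M$ bits, and has $\mathrm{Err}\le ne^{-(\kappa_2-\varepsilon)x}$ w.h.p.*

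Thus patient algorithms have the sharp threshold $M_2^\star=\log_2n/(\kappa_2\rho)$, and $M_2^\star=M_1^\star/4$ when $a/b\le3+2\sqrt2$. For example, take $a=3$ and $b=1$, and measure memory in units of $n\log_2n/f(n)$ bits. Error-free classification requires about $2.59$ units with a list of labels, $2$ units with the best immediate algorithm, and $1/2$ unit with the best patient algorithm.

## 5 Conclusion

We determined the exact trade-off between memory and error exponent for online classification in the two-cluster SBM, both with immediate decisions and with a vanishing fraction of postponed ones. Our lower bounds do not cover algorithms that postpone a constant fraction of their decisions, such as the block algorithm of [16]. Whether these can beat $\kappa_2$ remains open. So do the exponents for more than two clusters and for logarithmic degrees.

## A Algorithms

Let $T=\lceil\sqrt x/(m\rho^2)\rceil$ and $T_1=T\lceil\ln n\rceil$. We set $\operatorname{sign}0=1$. An algorithm about to exceed $M$ bits gives up and labels all remaining nodes $+1$.

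> **Algorithm 3: Seeds**
>
> 1. For each of the first $T_1$ training columns that has exactly two neighbors in $V_0$, store that pair.
> 2. Let $A'$ be the symmetric $m\times m$ matrix counting the stored pairs.
> 3. Keep the signs $y\in\{-1,1\}^{V_0}$ of a top eigenvector of $A'-T_1\rho^2\mathbf 1\mathbf 1^{\mathsf T}$, and erase the pairs.

> **Algorithm 4: Panel**
>
> Split the cells evenly into $\lceil\ln^{3/2}n\rceil$ batches. For each batch in turn:
>
> 1. Over the next $T$ training columns $A_z$, accumulate $N_w=\sum_zA_{wz}\sum_{u\in V_0}y_uA_{uz}$ for each node $w$ of the batch.
> 2. In each cell, store the index of a group maximizing $\sum_w\operatorname{sign}N_w$ (minimizing, for the cells of $\Pi_-$).
> 3. Erase the counters.

## B Proofs

We write $D$, $H$ and $I$ for divergence, entropy and mutual information, in nats, and put $\psi(h)=d(h,1)$. Implicit constants may depend on all fixed parameters. We use $F(r)\ge r^2/2$ and the following standard fact. If $\mu$ is a product measure and $\nu$ has marginals $\nu_j$, then
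$$\sum_jD(\nu_j\|\mu_j)\le D(\nu\|\mu)\le\ln\max(\nu/\mu).\tag{3}$$

### B.1 Proof of Theorems 1 and 5

Let $i=1$ for Theorem 1 and $i=2$ for Theorem 5, and let $\delta=\varepsilon/4$. We tilt the law of an arriving column until it tells the algorithm nothing about its label, and we bound the cost of the tilt.

**Preliminaries.** Fix a *window* of consecutive scored times and a time $t+1$ in it. Condition on the random string and on $v_1,\dots,v_t$, and rename these nodes $1,\dots,t$. All estimates will be uniform in these choices. The next node $v$ is uniform on $U=\{t+1,\dots,n\}$, where $|U|\ge\gamma n$.

A *mistake* is an answer $-\sigma_u$ given to a node $u$ on arrival. For $j\le t$, let $Z_j$ consist of the state after $j$ columns and one bit recording whether a mistake has occurred in the window so far. Each $Z_j$ takes at most $e^N$ values, where $N=(M+1)\ln2$. Write $Z=Z_t$, and let $\mathcal G$ be the event that $Z$ records no mistake.

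Let $\tau'=4\rho/(1-\theta)$, and let $\tau$ be given by Lemma 8 below. Independently of everything else, put each node in a set $R$ with probability $\tau$, in a set $C$ with probability $\tau'$, and otherwise in neither. Let $W=(Z,R,\sigma_R)$. Put $r_w=\mathbb E[\sigma_w\mid W]$ for $w\notin R$, and $r_w=0$ for $w\in R$. If this gives $\sum_wF(r_w)>N+\ln n$, *reset* all $r_w$ to zero. For large $n$ we then always have
$$\rho\sum_wF(r_w)\le x+1,\qquad\rho\sum_wr_w^2\le3x.\tag{4}$$

We state three lemmas, which are proved in B.2–B.4.

**Lemma 8.** *There is $\tau=O(\sqrt\rho)$ with the following properties, where $s=\sigma_v$.*

*(a) The law of $(W,C,v,\sigma_C,s)$ is within $o(1)$ in total variation of the following product law: $(W,C,v)$ keeps its law and, given it, the $\sigma_w$ for $w\in C$ are independent with means $r_w$, and $s$ is an independent fair sign.*

*(b) Let $(\beta_w)$ be a function of $(W,v,s)$ that vanishes on $R\cup\{v\}$ and always satisfies $\rho\sum_w\beta_w^2=O(x)$. Then $\rho\sum_w\beta_w(\sigma_w-r_w)=o(x)$ w.h.p.*

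Next we choose target intensities $\lambda_w$, as functions of $W$.

- If $i=1$, let $\lambda_w=L(\theta r_w)$.
- If $i=2$, let $\lambda_w=1+s^*\theta r_w$, where the sign $s^*$ minimizes $\sum_wd(1+s^*\theta r_w,1-s^*\theta r_w)$.

In both cases,
$$\sum_wd(\lambda_w,1+s\theta r_w)\le\sum_wE_i(\theta r_w)\qquad\text{for }s=\pm1.\tag{5}$$
Put
$$h_w=\frac{\lambda_w}{1+\theta\sigma_vr_w},\qquad\pi_w=\rho(1+\theta\sigma_v\sigma_w)1_{\{w\ne v\}}.$$
The $h_w$ are bounded away from $0$ and $\infty$. Moreover $|h_w-1|=O(|r_w|)$ and $\pi_wh_w\le\tau'$.

We define three laws for $(\sigma,A,v,R,Y)$, where $Y$ is the column shown to the algorithm at time $t+1$. In all three, $Z_0,\dots,Z_t$ are computed from $A$.

- **Fresh law $\tilde P$.** Draw $(\sigma,A,v,R)$ as above. Draw independent Bernoulli variables $\xi_w$ of means $\pi_w/(1-\tau)$, and put $Y_w=\xi_w1_{\{w\notin R\}}$.
- **Tilted law $Q$.** Do the same with means $\pi_wh_w/(1-\tau)$.
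- **True law $P$.** Put $Y=A_v$. Place each $w$ with $Y_w=0$ in $R$ independently, with probability $\tau/(1-\pi_w)$.

The answer at time $t+1$ is a function $g=g(Z,v,Y)\in\{-1,1,*\}$. Let $\Lambda=\ln(dQ/d\tilde P)$.

**Lemma 9.** *Under $Q$, w.h.p., $\Lambda\le\rho\sum_wE_i(\theta r_w)+o(x)$. In particular, $\Lambda\le(\kappa_i+\delta)x$ w.h.p.*

**Lemma 10.** *Uniformly over real $z$ and events $\mathcal E$ determined by $(\sigma,Z,R,v,Y)$,*
$$P(\mathcal E)\ge\tfrac12\tilde P(\mathcal E)-o(1),\qquad P(\mathcal E)\ge e^{-z-\delta x}\big(Q(\mathcal E,\Lambda\le z)-o(1)\big).$$

**Step 1. One arrival.** Under $Q$, we can generate $Y$ by keeping each $w\in C$ with probability $\pi_wh_w/\tau'$. This uses only $(W,C,v,\sigma_C,s)$. Apply the same procedure to the product law of Lemma 8(a). Given $(W,C,v,s)$, the nodes $w\in C\setminus\{v\}$ are then kept independently, with probabilities
$$\rho(1+\theta sr_w)h_w/\tau'=\rho\lambda_w/\tau',$$
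which do not depend on $s$. So under $Q$, up to $o(1)$ in total variation, $\sigma_v$ is a fair sign independent of $(W,v,Y)$. Since $Q(\mathcal G)=P(\mathcal G)$,
$$Q(\mathcal G,g=-\sigma_v)\ge\tfrac12P(\mathcal G)-\tfrac12Q(g=*)-o(1).$$
If $i=1$, then $Q(g=*)=0$. If $i=2$, then $h\equiv1$ on $\{\sigma_v=s^*\}$, so Lemma 10 gives
$$\tfrac12Q(g=*)=Q(g=*,\sigma_v=s^*)+o(1)\le\tilde P(g=*)+o(1)\le2P(g=*)+o(1).$$
In both cases, Lemmas 9 and 10 yield
$$P(\mathcal G,g=-\sigma_v)\ge e^{-(\kappa_i+2\delta)x}\Big(\tfrac12P(\mathcal G)-2P(g=*)-o(1)\Big).\tag{6}$$
This inequality is linear in $P$, so it remains true after averaging over the random string and the past order.

**Step 2. Counting errors.** We may assume $ne^{-(\kappa_i+4\delta)x}\ge1$. Cut the scored times into windows of length $B=\lceil e^{(\kappa_i+3\delta)x}\rceil=o(n)$, discarding the remainder. For one window, let $\alpha$ be the probability that it contains no mistake, and let $\alpha'$ be its expected fraction of answers $*$.

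The left side of (6) is the probability that the first mistake of the window occurs at time $t+1$. Summing over the window gives
$$1\ge e^{-(\kappa_i+2\delta)x}B\big(\alpha/2-2\alpha'-o(1)\big),$$
so $\alpha\le4\alpha'+o(1)$. The average of $\alpha'$ over windows is $o(1)$. By Markov's inequality, w.h.p. at least half of the windows contain a mistake. For large $n$, this is at least $ne^{-(\kappa_i+4\delta)x}$ mistakes. The same bound holds relative to $-\sigma$, because $(\sigma,A)$ and $(-\sigma,A)$ have the same law. ∎

### B.2 Proof of Lemma 8

Given $(R,\sigma_R)$, the realized value of $Z$ has conditional probability at least $e^{-N}/n$, except with probability $1/n$. Outside this exception, the law of $\sigma_{V\setminus R}$ given $W$ has density at most $ne^N$ with respect to the uniform law. By (3), a reset has probability at most $1/n$, so we may ignore it in (a).

**(a)** For $R$ of density $\tau$, define
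$$\varphi(\tau)=\sum_w\big[\ln2-H(\sigma_w\mid Z,R\setminus\{w\},\sigma_{R\setminus\{w\}})\big]\ge0.$$
By (3),
$$(1-\tau)\varphi(\tau)=\mathbb E\sum_{w\notin R}F(\mathbb E[\sigma_w\mid W])\le I(\sigma_{V\setminus R};Z\mid R,\sigma_R)\le N.\tag{7}$$
Let $j_0=\lfloor\rho^{-1/2}\rfloor$. By telescoping, some $\tau\in\{0,\tau',\dots,(j_0-1)\tau'\}$ satisfies $\varphi(\tau+\tau')-\varphi(\tau)\le2N/j_0$. Fix this $\tau$.

Given $(W,C)$, the divergence of $\sigma_C$ from the product of its marginals is
$$\sum_{w\in C}H(\sigma_w)-H(\sigma_C)\le\sum_{w\in C}\big[H(\sigma_w)-H(\sigma_w\mid\sigma_{C\setminus\{w\}})\big],$$
where the entropies are computed under the conditional law. Each $w$ lies in $C$ with probability $\tau'$, independently of the other nodes, and $R\cup C$ has density $\tau+\tau'$. So the right side has expectation
$$\tau'\big(\varphi(\tau+\tau')-\varphi(\tau)\big)=O(x\sqrt\rho)=o(1).$$

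Next, $v\in R\cup C$ with probability $o(1)$. Apply (7) to $R\cup C$. Since $v$ is independent and uniform on $U$,
$$\mathbb E\big[1_{\{v\notin R\cup C\}}\,\mathbb E[\sigma_v\mid W,C,\sigma_C,v]^2\big]\le2N/|U|=o(1).$$
Hence replacing $s$ by an independent fair sign costs $o(1)$ in total variation. By Pinsker's inequality, so does then replacing $\sigma_C$ by independent signs of means $r_w$.

**(b)** Let $X=\sum_{w\in C}\beta_w(\sigma_w-r_w)$. Under the product law, $X$ has mean zero and variance $O(x)$. By (a), $|X|\le x^{2/3}$ w.h.p. under the actual law. Under the actual law, given $(\sigma,W,v)$, the variable $X$ has mean $\frac{\tau'}{1-\tau}\sum_w\beta_w(\sigma_w-r_w)$ and variance $O(x)$. So it is also w.h.p. within $x^{2/3}$ of this mean. Since $\tau'\ge\rho$, the claim follows. ∎

### B.3 Proof of Lemma 9

Given $(\sigma,W,v)$, the variable $\Lambda$ is a sum of independent terms indexed by $w\notin R\cup\{v\}$. Under $Q$, the term of $w$ has variance $O(\rho r_w^2)$ and mean
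$$\frac{\pi_w}{1-\tau}\psi(h_w)+O(\rho^2r_w^2).$$
By (4), Chebyshev's inequality and $\tau=o(1)$, w.h.p.
$$\Lambda=\rho\sum_{w\notin R\cup\{v\}}(1+\theta\sigma_v\sigma_w)\psi(h_w)+o(x).$$
Lemma 8(b), with $\beta_w=\theta\sigma_v\psi(h_w)$ outside $R\cup\{v\}$, lets us replace $\sigma_w$ by $r_w$. Since
$$(1+\theta\sigma_vr_w)\psi(h_w)=d(\lambda_w,1+\theta\sigma_vr_w),$$
the first claim follows from (5). The second follows from $E_i(\theta r)\le\kappa_iF(r)$ and (4). ∎

### B.4 Proof of Lemma 10

The full tilt is too large to transfer from $\tilde P$ to $P$ in one step. We cut the past into intervals on which it is bounded, and use the Markov property of the memory at their endpoints.

**Step 1. A product formula.** Let $\omega$ consist of $\sigma$ and the graph induced on $\{1,\dots,t\}$. Given $\omega$, the entries $A_{uj}$ with $u\in U$ and $j\le t$ are independent, and $Z_j$ is a function of $Z_{j-1}$ and $(A_{uj})_{u\in U}$.

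For an interval $J=(j,j']$, let $K_J(z,z')$ be the probability, given $\omega$, that the columns in $J$ lead from $z$ to $z'$. Let $K_J^{u,y}(z,z')$ be the same probability when row $u$ is set equal to $y$ on $J$. Put
$$\chi_J=\frac{K_J^{v,Y}(Z_j,Z_{j'})}{K_J(Z_j,Z_{j'})},$$
with $\chi_J=1$ for empty $J$. If $\mathcal J$ is a partition of $(0,t]$ into intervals that is determined by $W$, then
$$P(\mathcal E)=\mathbb E_{\tilde P}\Big[1_{\mathcal E}\prod_{J\in\mathcal J}\chi_J\Big].\tag{8}$$
To see this, note that $(\omega,v,R,Y)$ has the same law under $P$ and $\tilde P$. Given these variables, $(Z_j)$ is a Markov chain, with kernels $K^{v,Y}$ under $P$ and $K$ under $\tilde P$. Fixing the final value $Z$ as well fixes both $\mathcal J$ and $1_{\mathcal E}$. Summing over the values at the other endpoints gives (8), since $K_J=0$ implies $K_J^{v,Y}=0$.

**Step 2. A fixed interval.** Let $\mathcal H=(\omega,Z_0,\dots,Z_t)$. Call $\mathcal H$ *typical* if $K_J(Z_j,Z_{j'})\ge e^{-N}n^{-3}$ for all $J$. By a union bound, this fails with probability at most $1/n$.

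Fix a typical $\mathcal H$ and an interval $J$. Condition the product law of $(A_{uw})_{u\in U,w\in J}$ on leading from $Z_j$ to $Z_{j'}$. The resulting law has density at most $n^3e^N$, and its marginal on row $u$ has density $y\mapsto K_J^{u,y}/K_J$. Under $\tilde P$, given $\mathcal H$, the node $v$ is uniform on $U$ and $Y$ has the law of row $v$ given $\sigma$ alone. So (3) gives
$$\mathbb E_{\tilde P}[\psi(\chi_J)\mid\mathcal H]\le\frac{N+3\ln n}{|U|}.$$
By Markov's inequality, $\tilde P(\chi_J<1/2\mid\mathcal H)=O(M/n)$. Taking $\mathcal J=\{(0,t]\}$ in (8) proves the first claim of the lemma.

**Step 3. A random interval.** Now let $J$ be a function of $W$, and work under $\tilde P$. Given $\mathcal H$, the interval $J$ is a function of the independent bits $\iota_w=1_{\{w\in R\}}$, and it is independent of $(v,\xi)$. The column $Y$ is determined by $\xi$ and the bits $\iota_w$ with $\xi_w=1$. For each fixed set $S$, the chain rule and independence give, conditionally on $(\mathcal H,v)$,
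$$I(J;\iota_S)\le\sum_{w\in S}I(J;\iota_w\mid\iota_1,\dots,\iota_{w-1}).$$
Each $\xi_w$ equals 1 with probability at most $4\rho$. Averaging over $S=\{w:\xi_w=1\}$ therefore gives
$$I(J;Y\mid\mathcal H,v)\le4\rho H(J)=O(\rho\log n).$$

This mutual information is the divergence of $(\mathcal H,v,Y,J)$ from the law in which $J$ is independent of $(v,Y)$ given $\mathcal H$. Under that law, $\chi_J<1/2$ has probability $O(M/n)$ by Step 2. For any laws $\nu,\mu$ and any event $\mathcal B$,
$$\big(\sqrt{\nu(\mathcal B)}-\sqrt{\mu(\mathcal B)}\big)^2\le\sum(\sqrt\nu-\sqrt\mu)^2\le D(\nu\|\mu).$$
It follows from (1) that
$$\tilde P(\chi_J<1/2)=O(M/n+\rho\log n)=o(\log^{-3}n).$$

**Step 4. The tilt.** By (4), we can greedily cut $(0,t]$ into $k_0=\lceil\delta x\rceil$ possibly empty intervals, determined by $W$, each satisfying $\rho\sum_{w\in J}r_w^2\le3/\delta+\rho$.

Let $J$ be the $j$-th interval, for a fixed $j$. The triple $(\mathcal H,v,R)$ has the same law under $Q$ and $\tilde P$. Given it, $\chi_J$ depends only on $(Y_w)_{w\in J}$. The density of these entries under $Q$ with respect to $\tilde P$ has second moment at most
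$$\exp\Big(O\Big(\rho\sum_{w\in J}r_w^2\Big)\Big)=O(1).$$
By the Cauchy–Schwarz inequality and Step 3, $Q(\chi_J<1/2)=o(\log^{-3/2}n)$. Since $k_0=O(\log n)$, w.h.p. under $Q$ we have
$$\prod_J\chi_J\ge2^{-k_0}\ge e^{-\delta x}.$$
Finally, (8) reads $P(\mathcal E)=\mathbb E_Q[1_{\mathcal E}e^{-\Lambda}\prod_J\chi_J]$, which proves the second claim. ∎

### B.5 Proof of Propositions 2 and 6

For $0<u<1$, let $G=\sqrt{1-u^2}$ and $z=\operatorname{artanh}u$. Then $\ln(1\pm u)=\ln G\pm z$, $L(u)z=u$, and $L(u)/G=\sinh z/z$. Hence
$$E_1(u)=1-G+G\,\psi(\sinh z/z).\tag{9}$$
Comparing Taylor coefficients gives $1<\sinh z/z\le(2+\cosh z)/3$. Also $\cosh z=1/G$, and $\psi(h)\le(h-1)^2/2$ for $h\ge1$. The binomial series of $G$ and $1/G$ then give
$$E_1(u)\le1-G+\frac{G+G^{-1}-2}{18}=\sum_{j\ge1}\frac{c_ju^{2j}}{2j(2j-1)},\qquad c_j=\frac{2j(j+8)}{9\cdot4^j}\binom{2j}j.$$
The inequality is an equality up to $O(u^6)$. We have $c_1=1$, $c_2=5/3$, $c_3=55/24$, and
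$$\frac{c_{j+1}}{c_j}=\frac{(2j+1)(j+9)}{2j(j+8)}\le\frac53.$$
On the other hand, $F(r)=\sum_{j\ge1}r^{2j}/(2j(2j-1))$. In particular,
$$\frac{E_1(\theta r)}{F(r)}=\theta^2\Big(1+\frac{c_2\theta^2-1}6r^2+O(r^4)\Big).\tag{10}$$

If $\theta^2\le3/5$, then $c_j\theta^{2j-2}\le1$ for all $j$. Comparing the series and keeping the slack at $j=3$, we get
$$E_1(\theta r)\le\theta^2F(r)-\theta^2r^6/200\qquad(|r|\le1).\tag{11}$$
With (10), this proves the first part of Proposition 2.

If $\theta^2>3/5$, then (10) shows that $\kappa_1>\theta^2$. The ratio is continuous on $(0,1]$ and tends to $\theta^2$ at $0$. It decreases near $1$, because $F'(r)\to\infty$ there. So its maximum is interior.

Finally, $E_2(u)=4\sum_{j\ge1}ju^{2j}/(2j(2j-1))$. The same argument, with $c_j=j$ and $c_{j+1}/c_j\le c_2=2$, proves Proposition 6. ∎

### B.6 Proof of Theorem 3

We use the notation of B.1. The vector $y$ is a function of $Z$. Since $R$ is independent of $Z$ under $Q$, w.h.p. only $o(M)$ nodes of the support of $y$ lie in $R\cup\{v\}$. Lemma 8(b), with $\beta_w=y_w$ outside $R\cup\{v\}$, then gives $\sum_wy_w(\sigma_w-r_w)=o(M)$ w.h.p.

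Let $\mathcal K$ be the event $|\langle y,\sigma\rangle|\ge\eta\|y\|_1$. On $\mathcal K$, up to probability $o(1)$, the average of $|r_w|$ over the support of $y$ is at least $\eta/2$. By convexity, $\rho\sum_wr_w^6\ge\eta^7x/64$. Lemma 9, (4) and (11) now give
$$\Lambda\le\kappa'x+o(x),\qquad\kappa'=\theta^2(1-\eta^7/12800).$$
So (6) holds with $\kappa'$ in place of $\kappa_1$, and with an extra term $-P(\mathcal K^c)$ in the bracket. This term averages to $o(1)$ over the random string and the past order. Step 2 of B.1 is unchanged. ∎

### B.7 Proof of Theorem 4

**Preliminaries.** The following lemma is proved in B.8.

**Lemma 11.** *The warm-up lasts $o(n)$ arrivals and w.h.p. uses at most $(1-\delta)M+o(M)$ bits. W.h.p., after possibly replacing $\sigma$ by $-\sigma$, the average label on $\Pi$ is at least $r$. For Algorithm 2, it is at least $r$ on $\Pi_+$ and at most $-r$ on $\Pi_-$.*

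Put $u=\theta r$ and $\mu=\rho|\Pi|$. The choice of $k$ gives $\mu\ge(1-2\delta)x/F(r)$ for large $n$. Condition on $\sigma$, the order and the entries read in the warm-up, and suppose that the conclusions of Lemma 11 hold. The entries read all join reserved nodes to training nodes. So the entries between later arrivals and $\Pi$ are still independent, with their original laws.

**One node.** For a later node $v$, the count $e(v,\Pi)$ is a sum of independent Bernoulli variables. Its mean is at least $\mu(1+u)-2\rho$ if $\sigma_v=1$, and at most $\mu(1-u)$ otherwise. The term $2\rho$ accounts for the zero diagonal. Thus, for $z\ge0$,
$$\mathbb E\,e^{-z\sigma_ve(v,\Pi)}\le2\exp\big(\mu(1+\sigma_vu)(e^{-z\sigma_v}-1)\big).$$
By Chernoff's bound, $v$ is misclassified with probability at most
$$2e^{-\mu d(L(u),1+\sigma_vu)}=2e^{-\mu E_1(u)}.$$
For suitable $r$ and $\delta$, this is at most $e^{-(\kappa_1-\varepsilon/2)x}$. Markov's inequality completes the proof. ∎

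### B.8 Proof of Lemma 11

The warm-up uses $O(T\ln^{3/2}n)=O(\ln^4n/\rho)=o(n)$ training columns and skips $O(M)$ reserved ones. Condition on the order and on the labels of the reserved nodes. Restricted to the reserved rows, the training columns are i.i.d. Each is obtained by drawing a fair sign $s$, then independent entries of means $\rho(1+\theta s\sigma_w)$.

**Step 1. Seeds.** Let $\Delta=T_1m\rho^2\sim\sqrt x\ln n$. Since $m\rho\to0$, uniformly over distinct seeds $u,w$,
$$\mathbb EA'_{uw}=T_1\rho^2\big(1+\theta^2\sigma_u\sigma_w+o(1)\big).$$
As $m\to\infty$, the matrix $\mathbb EA'-T_1\rho^2\mathbf 1\mathbf 1^{\mathsf T}$ is within $o(\Delta)$ in operator norm of $(\theta^2\Delta/m)\,\sigma_{V_0}\sigma_{V_0}^{\mathsf T}$.

The matrix Bernstein inequality [13] states that independent centered symmetric $m\times m$ matrices $X_j$ with $\|X_j\|\le2$ satisfy
$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge z\Big)\le2m\exp\Big(-\frac{z^2}{2\nu+4z/3}\Big),\qquad\nu=\Big\|\sum_j\mathbb EX_j^2\Big\|.$$
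Each column contributes to $A'$ either zero or the adjacency matrix of one edge, whose square is diagonal. So $\nu=O(\Delta)$, and w.h.p. $\|A'-\mathbb EA'\|=O(\sqrt{\Delta\ln n})=o(\Delta)$.

It follows that the top unit eigenvector is within $o(1)$ of $\pm\sigma_{V_0}/\sqrt m$. After possibly flipping $\sigma$, we have $\sum_uy_u\sigma_u=(1-o(1))m$. Since $\sum_{u\in V_0}\sigma_u=o(m)$ w.h.p., also $\sum_uy_u=o(m)$. W.h.p. there are $O(m\Delta)$ stored pairs, and they occupy $O(m\Delta\log n)=O(\sqrt x/\rho)=o(M)$ bits.

**Step 2. Cells.** Given such a $y$, each counter satisfies
$$\mathbb EN_w=T\rho^2\sum_uy_u(1+\theta^2\sigma_u\sigma_w)=\sqrt x\,\big(\theta^2\sigma_w+o(1)\big),$$
$$\operatorname{Var}N_w\le2T\rho\,(2m\rho+4m^2\rho^2)=O(\sqrt x).$$
So $\operatorname{sign}N_w\ne\sigma_w$ with probability $O(x^{-1/2})$. Cells have constant size, so w.h.p. only an $o(1)$ fraction of them contain a wrong estimate.

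Now remove the conditioning on the labels in the cells. These are fair signs independent of Step 1. By (2) and the law of large numbers, the average label over the truly best groups converges to a constant larger than $r$. The cells with a wrong estimate change this average by $o(1)$. The argument for $\Pi_+$ and $\Pi_-$ is the same.

The counters of one batch take $O(M\log n/\log^{3/2}n)=o(M)$ bits. The stored indices take at most $(1-\delta)M$ bits. ∎

### B.9 Proof of Theorem 7

We keep the notation and conditioning of B.7. Call $T'$ consecutive arrivals a *run*. Since $T'\gg\log n$, Hoeffding's inequalities show that w.h.p. every run has label sum $o(T')$ and contains $o(T')$ reserved nodes. We assume this too.

**Step 1. Decisions on arrival.** For $z\ge0$,
$$\mathbb E\,e^{-z\sigma_vX_v}\le2\exp\Big(\frac\mu2\big[(1+u)(e^{-z}-1)+(1-u)(e^z-1)\big]\Big).$$
The bracket vanishes at $z=2\operatorname{artanh}u$. So the probability of a wrong answer on arrival is
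$$\mathbb P\big(\sigma_vX_v\le-(1-\delta)u\mu\big)\le2e^{-(1-\delta)\mu E_2(u)}.$$
For suitable $r$ and $\delta$, this is at most $e^{-(\kappa_2-\varepsilon/2)x}$.

For small $z$ the bracket is $-2uz+O(z^2)$. So the probability of postponing $v$ is at most
$$\mathbb P\big(\sigma_vX_v<(1-\delta)u\mu\big)\le e^{-cx}$$
for some $c>0$. The events excluded by our conditioning have probability $o(1)$, so the expected number of answers $*$ is $o(n)$.

**Step 2. Postponed decisions.** Define the final counter of every scored node $v$, whether or not it is postponed. The vote of an unreserved node $w$ uses only entries between $w$ and $\Pi\cup\{v\}$. These were not read in the warm-up, and they are disjoint for different $w$, so the votes are independent.

The sign of $X_w^{(v)}$ is independent of $A_{vw}$, and it equals $\sigma_w$ with probability $1-o(1)$ by Chebyshev's inequality. Hence $\sigma_v$ times the vote of $w$ has mean $\rho(\theta+\sigma_v\sigma_w+o(1))$ and variance at most $2\rho$. Summing over the run gives mean $(\theta+o(1))\zeta x$ and variance at most $3\zeta x$. By Bernstein's inequality, the counter has the wrong sign with probability at most $e^{-c'\zeta x}$, where $c'>0$ depends only on $\theta$. We choose $\zeta\ge\kappa_2/c'$.

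**Step 3. Memory.** Finner's inequality [4] states that if $\Phi_j\ge0$ are functions of independent variables, each variable affecting at most two of them, then $\mathbb E\prod_j\Phi_j\le\prod_j(\mathbb E\Phi_j^2)^{1/2}$. Each edge affects the postponement of at most two nodes. So the number $S$ of postponed nodes in a run satisfies
$$\mathbb Ee^S\le\big(1+(e^2-1)e^{-cx}\big)^{T'/2}\le\exp(4e^{-cx}T').$$
By a union bound, w.h.p. $S\le4e^{-cx}T'+2\ln n$ for all runs. Since $T'=O(M)$ and $x\gg\log\log n$, the waiting nodes occupy
$$O\big((e^{-cx}M+\log n)\log n\big)=o(M)$$
bits. Thus w.h.p. the algorithm never gives up. Steps 1 and 2 and Markov's inequality then give $\mathrm{Err}\le ne^{-(\kappa_2-\varepsilon)x}$ w.h.p. ∎
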